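# When the reachable set of a linear controlled system becomes uniformly smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(t)$ be the reachable set of the system $x'\in Ax+U$, $x(0)=0$, in $\mathbb R^n$, $n\ge3$, where $U$ is a convex compact set other than a point. Let $T$ be the infimum of the times at which $M(t)$ is uniformly smooth, and let $\tau$ be the longest time for which an extremal control can stay at a vertex of $U$. For every semialgebraic $U$, in particular for a segment or a polytope, we prove that $\tau\le T\le(2n-4)\tau$ for almost every matrix $A$. The factor $2n-4$ is sharp in the semialgebraic class. For an arbitrary $U$, the time $T$ is finite for almost every $A$ without real eigenvalues. Applications to the gradient projection method and to the minimum time function are given.

**Keywords:** reachable set, uniform smoothness, switching times, the Lezanski–Polyak–Lojasiewicz condition, minimum time function.

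## Introduction

We study the system $x'\in Ax+U$, $x(0)=0$, where $A\in\mathbb R^{n\times n}$, $n\ge2$, and $U\subset\mathbb R^n$ is a convex compact set with more than one point. Its reachable set is the convex compact set
$$M(t)=\int_0^te^{A\sigma}U\,d\sigma. \tag{1}$$
A set is *uniformly smooth* with constant $r>0$ if it is the sum of a convex compact set and the closed ball $B_r(0)$. Such a set has a $C^{1,1}$ boundary.

In [1] (see also [2]) the gradient projection method is used to decide whether $M(t)$ meets a target $M$. The target is assumed uniformly smooth. Without the ball split off from it, the rate estimate degenerates as the two sets come into contact. This excludes the classical case of a one-point target. The ball could instead be taken from $M(t)$, which would also give access to the inclusion $M\subset M(t)$. However, the usual control sets are not smooth. This leads to two problems.

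**Problem 1.** For which $A$ and $U$ does $M(t)$ become uniformly smooth?

**Problem 2.** How long does this take?

Since $M(t+\delta)=M(t)+e^{At}M(\delta)$, uniform smoothness persists, with the same constant, once it has appeared. Both problems therefore concern the number
$$T=\inf\{t>0:\ M(t)\text{ is uniformly smooth}\}\in[0,\infty].$$

We write $s(p,M)=\max_{x\in M}(p,x)$, and $M(p)$ for the set of maximizers. Put $h(p)=s(p,U)$ and $p_\sigma=e^{A^*\sigma}p$, where $A^*$ is the transpose. The points of $M(t)(p)$ are the integrals $\int_0^te^{A\sigma}u(\sigma)\,d\sigma$ with measurable $u(\sigma)\in U(p_\sigma)$. A set is *strongly convex* with radius $R$ if it is an intersection of closed balls of radius $R$.

A point $v\in U$ is a *vertex* if its normal cone $K(v)=\{p:v\in U(p)\}$ has interior points. Define
$$\tau=\sup\{t:\ p_\sigma\in K(v)\text{ for all }\sigma\in[0,t],\text{ for some vertex }v\text{ and some }p\ne0\},$$
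and put $\tau=0$ if there are no vertices. "Almost every" refers to Lebesgue measure on $\mathbb R^{n\times n}$, with $U$ fixed.

## Main result

If $U$ is uniformly smooth, then $T=0$ by (1). A nonlinear version, with an interior ball condition on the velocity sets, is proved in [3]. Corner points of $M(t)$ under box constraints were studied in [4], and the lower bound in (2) below is an observation of that classical kind. For nonresonant oscillators with a scalar control, the limit of $M(t)/t$ is known to be smooth [5, §2], but this does not give smoothness at any finite time. The opposite curvature bounds, strong and uniform convexity, are treated in [6, 7].

Put $c_n=\max\{1,2n-4\}$.

**Theorem 1.** *Let $U$ be semialgebraic. For almost every $A$,*
$$\tau\le T\le c_n\tau, \tag{2}$$
*and the following statements hold.*

*(a) $T=0$ if and only if $U$ has no vertices.*

*(b) $T=\infty$ if and only if $A^*$ has a real eigenvector in the normal cone at a vertex of $U$.*

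*(c) If the eigenvalues of $A$ are $\alpha_j\pm i\omega_j$, $\omega_j>0$, $1\le j\le n/2$, then $T\le c_n\pi\sum_j\omega_j^{-1}$.*

Thus for a polytope and almost every $A$, smoothing occurs exactly when $A$ has no real eigenvalues. The bound in (c) does not depend on $U$.

An exceptional set is unavoidable. Consider $x_1''+x_1=u$, $x_2''+4x_2=u$, $|u|\le1$. The switching functions $\sin\sigma+\theta\sin2\sigma$, $|\theta|<1/2$, all give the same control. Hence $T=\infty$, although $\tau<\infty$.

We need four lemmas. The first two show that a failure of smoothness comes from a control that only jumps between vertices. The other two bound the number of jumps. Lemma 1 holds for all $A$ and $U$ and uses the classical variation by a change of time.

**Lemma 1.** *Let $t>0$ and suppose that $M(t)$ is not uniformly smooth. Then there are orthonormal vectors $p,q$ and a measurable $u(\sigma)\in U(p_\sigma)$ such that:*

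*(i) for every $\eta\in C_0^\infty(0,t)$, the vector $d=\int_0^t(\eta(\sigma)e^{A\sigma})'u(\sigma)\,d\sigma$ is orthogonal to $p$ and $q$;*

*(ii) $h''(p_\sigma)q_\sigma=0$ for every $\sigma\in(0,t)$ such that $h$ is $C^2$ near $p_\sigma$.*

**Proof.** Let $H=s(\cdot,M(t))$. Suppose that for some $c>0$
$$H(p+\varepsilon q)-(p+\varepsilon q,x)\ge c\varepsilon^2$$
for all orthonormal $p,q$, all $x\in M(t)(p)$ and $0<\varepsilon\le c$. Since $\|p+\varepsilon q\|\le1+\varepsilon^2/2$, the homogeneous function $H-2c\|\cdot\|$ is at least $(\cdot,x-2cp)$ near $p$, with equality at $p$. It is therefore convex on segments avoiding $0$, and by continuity everywhere. So it is a support function, and $M(t)$ is uniformly smooth with constant $2c$.

Consequently there are orthonormal $p^k,q^k$, numbers $\varepsilon_k\downarrow0$ and points $x^k=\int_0^t e^{A\sigma}u^k(\sigma)\,d\sigma\in M(t)(p^k)$ with
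$$H(p^k+\varepsilon_kq^k)-(p^k+\varepsilon_kq^k,x^k)=o(\varepsilon_k^2). \tag{3}$$
We may assume that $p^k\to p$, $q^k\to q$ and $u^k\to u$ weakly in $L^2$. Then $u(\sigma)\in U$ and $\int_0^t(p_\sigma,u(\sigma))\,d\sigma=H(p)$, so $u(\sigma)\in U(p_\sigma)$ almost everywhere.

For small $|\varepsilon|$, the map $\varphi(\sigma)=\sigma+\varepsilon\eta(\sigma)$ is a diffeomorphism of $[0,t]$. The control $u^k\circ\varphi^{-1}$ gives the point
$$\int_0^te^{A\varphi(\sigma)}\varphi'(\sigma)u^k(\sigma)\,d\sigma=x^k+\varepsilon d^k+O(\varepsilon^2)\in M(t),$$
where $d^k\to d$ and the remainder is uniform in $k$. Maximality of $x^k$ gives $(p^k,d^k)=0$. Take $\varepsilon=\beta\varepsilon_k$ and use (3). In the limit, $\beta(q,d)\le C\beta^2$ for all real $\beta$. This proves (i).

The left side of (3) is the integral of the nonnegative function $h(p^k_\sigma+\varepsilon_kq^k_\sigma)-(p^k_\sigma+\varepsilon_kq^k_\sigma,u^k(\sigma))$. Divided by $\varepsilon_k^2$, this function tends to $\frac12(h''(p_\sigma)q_\sigma,q_\sigma)$ wherever $h$ is $C^2$ near $p_\sigma$. Fatou's lemma, continuity and $h''\ge0$ give (ii). ∎

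Now let $U$ be semialgebraic. Then $h$ is analytic on an open dense semialgebraic cone $G$, which has finitely many connected components [8]. Call a component *flat* if $h$ is linear on it. The values of $h'$ on the flat components are exactly the vertices, so there are finitely many vertices.

Let $\Sigma\subset\mathbb R^{2n}$ consist of the pairs $(p,q)$ such that either $p\notin G$, or $p$ lies in a nonflat component and $h''(p)q=0$.

**Lemma 2.** *For almost every $A$ and all linearly independent $p,q$, every bounded interval contains only finitely many $\sigma$ with $(p_\sigma,q_\sigma)\in\Sigma$.*

**Proof.** The set $\Sigma$ is semialgebraic and null, so its Zariski closure $\widehat\Sigma\subset\mathbb C^{2n}$ is a proper subset. Since $h''(p)p=0$, the set $\Sigma$ is invariant under the maps
$$(p,q)\mapsto(ap,\,bq+cp),\qquad a>0,\ b\ne0. \tag{4}$$
Hence $\widehat\Sigma$ is invariant under these maps for complex $a,b,c$ with $ab\ne0$.

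Near a matrix with simple eigenvalues $\lambda_j$, the eigenvectors $w^j$ of $A^*$ depend holomorphically on the complex matrix $A$, and the tuples of their directions fill an open set. So for almost every real $A$ the spectrum is simple and $(w^i,w^j)\notin\widehat\Sigma$ for all $i\ne j$.

Fix such an $A$ and suppose that the assertion fails. By analyticity, $(p_\sigma,q_\sigma)\in\widehat\Sigma$ for all complex $\sigma$. Choose $\zeta\in\mathbb C$ for which the numbers $\operatorname{Re}(\zeta\lambda_j)$ are distinct. Among the eigenvectors occurring in $p$, let $w^i$ have the largest such number. Subtract a multiple of $p$ from $q$ to remove $w^i$, and let $w^j$ be dominant in the result. Put $\sigma=\zeta\rho$, rescale and let $\rho\to+\infty$. We get $(w^i,w^j)\in\widehat\Sigma$, a contradiction. ∎

The next lemma is purely algebraic. Its proof uses initial forms, as in tropical geometry. The function $L$ in it is, up to a constant, the dimension of a Schubert cell.

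**Lemma 3.** *Let $\mu_1<\dots<\mu_n$ be integers, let $m_1,\dots,m_N$ be distinct integers, $N\ge1$, and let $c_{jk}\in\mathbb C\setminus\{0\}$. Let $\Omega\supset\mathbb C$ be a field, let $z_1,\dots,z_n\in\Omega$ be algebraically independent over $\mathbb C$, and let $\xi_k\in\Omega\setminus\{0\}$. If the $n\times N$ matrix*
$$x_{jk}=c_{jk}\,z_j^{m_k}\,\xi_k^{\mu_j} \tag{5}$$
*has rank at most $n-2$, then $N\le2n-5$.*

**Proof.** A *flag* $\Phi=(g,W)$ consists of a two-dimensional subspace $W\subset\Omega^n$ and a nonzero $g\in W$, taken up to a factor. The last nonzero coordinate of a nonzero vector of $W$ can occupy exactly two positions. Let $i$ be this position for $g$, and let $j$ be the other one. Call $(i,j)$ the *upper pair*. The first nonzero coordinates define the *lower pair* $(i',j')$ in the same way.

Both pairs index nonzero Plücker coordinates $\pi_{ab}$ of $W$. If $\pi_{ab}\ne0$ and $a<b$, then $W$ projects isomorphically onto the coordinates $a,b$, whence
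$$\min(i',j')\le a\le\min(i,j),\qquad\max(i',j')\le b\le\max(i,j). \tag{6}$$
Put $L(i,j)=i+j$ for $i>j$, and $L(i,j)=i+j-1$ for $i<j$. Let $\ell(\Phi)=L(i,j)-L(i',j')$. Then
$$\ell(\Phi)\ge0,\quad\text{and}\quad\ell(\Phi)\ge1\text{ if }g\text{ has at least two nonzero coordinates}. \tag{7}$$
Indeed, if the two pairs are ordered alike, (6) gives $\ell\ge i-i'$. If $i>j$ and $i'<j'$, it gives $\ell\ge1$. In the remaining case $j>i\ge i'>j'$, and again $\ell\ge1$.

We prove by induction on $n$ that *if $W$ annihilates $N\ge1$ columns of the form (5), then $N\le\ell(g,W)-1$ for every $g$.* Such a $W$ contains no coordinate vector, so the case $n=2$ is vacuous.

Let $l$ be the last position at which $W$ is not zero. Replacing a vector with $g_l\ne0$ by one with $g_l=0$ lowers $L(i,j)$ by one and changes $L(i',j')$ by at most one. So it suffices to treat $g_l=0$. For this choice $\ell(\Phi)\le L(n-1,n)-L(1,2)=2n-4$, and therefore the claim implies the lemma.

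Keep only the first $l-1$ coordinates, and mark this operation by a minus sign. We obtain a flag $\Phi^-$ with the same lower pair as $\Phi$. The upper pair changes from $(i,l)$ to a pair $(i,j)$ with $i,j<l$. Thus
$$\ell(\Phi^-)\le\ell(\Phi)-1. \tag{8}$$

We may assume that $\Omega$ is finitely generated over $\mathbb C$. Complete the $z_j$ to a transcendence basis. Let $\Omega_0$ be the algebraic closure of the field generated by the basis elements other than $z=z_l$. Embed $\Omega$ in the field of Puiseux series in $z$ over $\Omega_0$, and extend scalars to that field.

For $y\in\mathbb Q$, put $D_y=\operatorname{diag}(z^{y\mu_j})_{j<l}$. Let $\Phi^y=(g^y,W^y)$ be the limit of $D_y\Phi^-$ at $z=0$, which is a flag over $\Omega_0$. The nonzero coordinates of $g^y$ are those minimizing $\operatorname{ord}g_j+y\mu_j$. The nonzero Plücker coordinates of $W^y$ are those minimizing $\operatorname{ord}\pi_{ab}+y(\mu_a+\mu_b)$ over $a<b<l$.

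These sets of minimizers change at finitely many $y$. By (6), just to the left of any $y$ the limit is the coordinate flag given by the upper pair of $\Phi^y$. Just to the right, it is given by the lower pair. Likewise, as $y\to-\infty$ and $y\to+\infty$ we obtain the upper and lower pairs of $\Phi^-$. Hence the following sum telescopes:
$$\sum_y\ell(\Phi^y)=\ell(\Phi^-). \tag{9}$$

Let $N_y$ be the number of indices $k$ with $\operatorname{ord}\xi_k=y$, and suppose $N_y\ge1$. For each such $k$, the column $x_k$ satisfies $x_k^-=D_y(\bar x_k+o(1))$. Here $\bar x_k$ has the form (5) with $\xi_k$ replaced by its leading coefficient, and $o(1)$ denotes terms of positive order. Since $g_l=0$, the vector $g^y$ annihilates $\bar x_k$. So $\ell(\Phi^y)\ge1$ by (7).

Choose a nonzero $f\in W$ vanishing at a position where $g^y$ does not vanish. Scale it so that $D_yf^-=f^y+o(1)$ with $f^y\ne0$. Then $g^y,f^y$ form a basis of $W^y$, and $f_l\ne0$. We have
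$$0=(f,x_k)=(f^y,\bar x_k)+o(1)+f_lx_{lk}.$$
The order of the last term is therefore nonnegative. It equals $\operatorname{ord}f_l+y\mu_l+m_k$, so it vanishes for at most one of our indices $k$. For all the others, $W^y$ annihilates $\bar x_k$.

If $N_y\ge2$, the induction hypothesis gives $N_y-1\le\ell(\Phi^y)-1$. Thus $N_y\le\ell(\Phi^y)$ in all cases. Summing over $y$ and using (8) and (9) completes the induction. ∎

We shall use Ax's theorem [9, Theorem 3]. Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $C$. Suppose that $z_i\ne0$ and $\delta z_i=z_i\,\delta y_i$ for $\delta\in\Delta$, $1\le i\le\kappa$, and that the $y_i$ are linearly independent over $\mathbb Q$ modulo $C$. Then
$$\operatorname{trdeg}_C C(y,z)\ge\kappa+\operatorname{rank}(\delta y_i).$$
For an earlier application of this theorem to generic exponents, see [10].

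**Lemma 4.** *Let $n\ge3$, $N=2n-4$ and $v_1,\dots,v_N\in\mathbb R^n\setminus\{0\}$. For almost every $A$ and all distinct real $\sigma_1,\dots,\sigma_N$, the vectors $e^{A\sigma_k}v_k$ span a space of dimension at least $n-1$.*

**Proof.** *Step 1: a holomorphic family.* The tuples $(A,\sigma_1,\dots,\sigma_N)$ with distinct $\sigma_k$ and rank at most $n-2$ form an analytic subset of an open set. This subset is a countable union of analytic manifolds. Suppose that its projection to the space of matrices is not null. By Sard's theorem the projection is somewhere a submersion, so it has an analytic section $\sigma(A)$ over an open set.

Choose $A_0$ in this open set with simple spectrum and with all $v_k$ cyclic. Extend the section holomorphically near $A_0$, and restrict it to the matrices with the same eigenvectors as $A_0$. In the eigenbasis we obtain a matrix
$$x_{jk}(\lambda)=b_{jk}e^{\lambda_j\sigma_k(\lambda)},\qquad b_{jk}\ne0,$$
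of rank at most $n-2$ for all $\lambda$ in a polydisc $D\subset\mathbb C^n$. The functions $\sigma_k$ are holomorphic and have distinct values.

Let $\mathcal H\subset\mathbb C^{n\times N}$ be the annihilator of all integer matrices $a$ for which $\sum a_{jk}\lambda_j\sigma_k(\lambda)$ is constant. Below, products and exponentials of $n\times N$ matrices are entrywise, and $\mu\otimes m=(\mu_jm_k)$.

Let $V$ be the Zariski closure of $x(D)$ in $(\mathbb C\setminus\{0\})^{n\times N}$. It is irreducible, consists of matrices of rank at most $n-2$, and lies in a coset $x^0\exp\mathcal H$. Write $\mathcal T_x\subset\mathcal H$ for its tangent space at $x$ in logarithmic coordinates.

*Step 2: two inclusions.* We claim that for $\lambda$ in a nonempty open subset of $D$, the point $x(\lambda)$ is a smooth point of $V$ and
$$\mathcal H\subset\mathcal T_{x(\lambda)}+\lambda\otimes\mathbb C^N,\qquad\mathbb C^n\otimes\sigma(\lambda)\subset\mathcal H+\lambda\otimes\mathbb C^N. \tag{10}$$
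The second inclusion holds because all derivatives of $\lambda\otimes\sigma(\lambda)$ lie in $\mathcal H$.

For the first, let $\mathcal M$ be the field of meromorphic functions on $D$. In the space of Kähler differentials of $\mathcal M$ over $\mathbb C$, consider
$$\gamma_{jk}=dx_{jk}/x_{jk}-d(\lambda_j\sigma_k).$$
These forms vanish on the derivations $\partial/\partial\lambda_i$. Each integer matrix used to define $\mathcal H$ gives a linear relation among them. We show that these span all relations over $\mathcal M$.

Choose $\kappa=\dim\mathcal H$ of the functions $\lambda_j\sigma_k$ that are linearly independent over $\mathbb Q$ modulo constants, and call them $y_i$. Put $F=\mathbb C(y,e^y)$. Let $\rho$ be the rank of the corresponding forms, which is the same over $F$ and over $\mathcal M$. The $\mathbb C$-derivations of $F$ annihilated by these forms make up a space $\Delta$ of dimension $\operatorname{trdeg}F-\rho$. Each of them is determined by its values on the $y_i$.

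If $\Delta$ kills an element of $F$, then its differential is a combination of our forms, so the element is a constant function. Ax's theorem now gives $\operatorname{trdeg}F\ge\kappa+\operatorname{trdeg}F-\rho$. Hence $\rho=\kappa$, as required.

Let $a\in\mathcal M^{n\times N}$ annihilate $\mathcal T_x$ and $\lambda\otimes\mathcal M^N$. Then $a$ is a combination of the logarithmic gradients of the equations of $V$, so $\sum a_{jk}\,dx_{jk}/x_{jk}=0$. Also $\sum_ja_{jk}\lambda_j=0$ for every $k$. Therefore
$$\sum a_{jk}\gamma_{jk}=-\sum_j\Big(\sum_ka_{jk}\sigma_k\Big)d\lambda_j.$$
Evaluation on each $\partial/\partial\lambda_j$ shows that the right side is zero. So $a$ is a relation among the $\gamma_{jk}$, and it annihilates $\mathcal H$. This proves the first inclusion over $\mathcal M$, and hence outside a proper analytic subset of $D$. Since $x(D)$ is Zariski dense in $V$, the point $x(\lambda)$ is also smooth outside such a subset.

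*Step 3: integer exponents.* Consider the vectors $\mu\in\mathbb C^n$ with distinct entries for which there are a smooth point $x\in V$ and a vector $m\in\mathbb C^N$ with distinct entries such that
$$\mathcal H\subset\mathcal T_x+\mu\otimes\mathbb C^N,\qquad\mathbb C^n\otimes m\subset\mathcal H+\mu\otimes\mathbb C^N. \tag{11}$$
They form a constructible set, by Chevalley's theorem. By (10) this set has interior points. So it contains a nonempty Zariski open set, and hence an integer vector $\mu$. The second condition in (11) is then a rational linear condition on $m$, so $m$ can be taken to be an integer vector too.

The set $Y=x^0\exp(\mathcal H+\mu\otimes\mathbb C^N)$ is a coset of an algebraic torus. By the first condition in (11), the map
$$V\times(\mathbb C\setminus\{0\})^N\to Y,\qquad(x,\xi)\mapsto(x_{jk}\xi_k^{-\mu_j}),$$
is dominant. Its image contains a nonempty Zariski open set $Y_0$. Fix $c\in Y_0$.

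By the second condition, $(c_{jk}z_j^{m_k})\in Y$ for all $z\in(\mathbb C\setminus\{0\})^n$. This matrix belongs to $Y_0$ for $z=(1,\dots,1)$, and hence for generic $z$. Thus the variety of pairs $(z,\xi)$ for which (5) has rank at most $n-2$ has a component dominating the $z$-space. Reorder the rows and apply Lemma 3 in the function field of this component. We get $N\le2n-5$, a contradiction. ∎

**Proof of Theorem 1.** Take $A$ with simple spectrum satisfying Lemma 2. If $n\ge3$, require also Lemma 4 for each of the finitely many tuples of nonzero differences of vertices.

Suppose that $M(t)$ is not uniformly smooth, and take $p,q,u$ from Lemma 1. By (ii) and Lemma 2, $p_\sigma$ lies in a flat component for all but finitely many $\sigma\in[0,t]$. So $u$ is piecewise constant with values at vertices, and each interval of constancy has length at most $\tau$.

Let $u$ have the jumps $v_k\ne0$ at the times $\sigma_k\in(0,t)$. In (i) we have $d=-\sum\eta(\sigma_k)e^{A\sigma_k}v_k$. Hence every $e^{A\sigma_k}v_k$ is orthogonal to $p$ and $q$. There are thus no jumps if $n=2$, and at most $2n-5$ jumps if $n\ge3$, by Lemma 4. This gives $t\le c_n\tau$.

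Now let $0<t<\tau$. Choose a vertex $v$, a vector $p\ne0$ and $t'>t$ with $p_\sigma\in K(v)$ on $[0,t']$. All the vectors $p_\delta$, $0\le\delta\le t'-t$, are normal to $M(t)$ at $x=\int_0^te^{A\sigma}v\,d\sigma$. If they are not collinear, then $M(t)$ is not smooth. Otherwise $p$ is an eigenvector, and $p\in G$ by Lemma 2. Its component meets $\operatorname{int}K(v)$, so it lies in $K(v)$ by analyticity. Then all vectors near $p$ are normal at $x$, and again $M(t)$ is not smooth. This proves (2). Statement (a) follows, since $\tau>0$ whenever there is a vertex.

At the points of $K(v)\cap(-K(v))$ we have $U(p)=U$, so $h$ is not differentiable there. By Lemma 2, no nonzero trajectory $p_\sigma$ stays in this set during an interval of time.

If $\tau=\infty$, then by compactness the closed convex cone $\{p:p_\sigma\in K(v)\text{ for all }\sigma\ge0\}$ is nonzero for some vertex $v$. It is forward invariant and, by the last remark, contains no line. By the Perron–Frobenius theorem for cones, it contains an eigenvector of $e^{A^*\delta}$. For small $\delta>0$ this is an eigenvector of $A^*$. The converse is immediate, and (b) follows from (2).

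In case (c), put $t_0=\pi\sum\omega_j^{-1}$. We have
$$\prod_j\big(I+e^{-\pi\alpha_j/\omega_j}e^{\pi A^*/\omega_j}\big)=0.$$
So $-p_\sigma$ is a positive combination of vectors $p_{\sigma+\delta}$ with $0<\delta\le t_0$. If $\tau>t_0$, some nonzero trajectory would stay in $K(v)\cap(-K(v))$ for all small $\sigma\ge0$. Hence $\tau\le t_0$, and (c) follows from (2). ∎

The factor in (2) cannot be reduced.

**Theorem 2.** *For every $n\ge3$ and $\varepsilon\in(0,1)$ there are a semialgebraic convex compact set $U$ and a nonempty open set of matrices on which $\tau\le1+\varepsilon$ and $T\ge2n-4-\varepsilon$.*

**Proof.** Put $N=2n-5$ and $A_0^*w=w_1e_2+w_3e_4$, where $e_j$ is the standard basis. For $n=3$, the vector $e_4$ and all fourth coordinates are taken to be zero.

On the affine space $\{x_1=x_3=0,\ x_2=1\}$, the coordinates of the vector $x\oplus x_4x\in\mathbb R^{2n}$ span an $N$-dimensional space of functions. Choose points $x^1,\dots,x^N$ of this affine space for which the vectors $x^k\oplus x_4^kx^k$ are linearly independent. Put $v_k=e^{-kA_0}x^k$, $u_0=0$ and $u_k=v_1+\dots+v_k$. With $\tilde w=(w_3,\dots,w_n)$, we have
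$$(w,v_k)=w_2-kw_1+O(\|\tilde w\|). \tag{12}$$

Consider the elliptic cone
$$C=\Big\{w:\ w_1\ge0,\ \Big(\frac{2w_2}{N+1}-w_1\Big)^2+\frac{\|\tilde w\|^2}{\rho^2}\le w_1^2\Big\},$$
its polar cone $C^\circ$, and the set $U=\operatorname{conv}\{u_0,\dots,u_N\}+(C^\circ\cap B_1(0))$. The second summand has the normal cone $C$ at $0$, and normal cones of dimension at most two elsewhere. So the vertices of $U$ are among the $u_k$, and $K(u_k)\subset C$. By (12),
$$k-O(\rho)\le w_2/w_1\le k+1+O(\rho)\quad\text{on }K(u_k)\setminus\{0\}.$$
Under $w'=A_0^*w$, the ratio $w_2/w_1$ grows with speed one. Thus $\tau\le1+\varepsilon$ for a small fixed $\rho>0$ and all $A$ near $A_0$.

The $2N$ equations $(p,e^{A\sigma_k}v_k)=(q,e^{A\sigma_k}v_k)=0$ hold at $A=A_0$, $p=e_1$, $q=e_3$, $\sigma_k=k$. Suppose that a combination of their differentials in $(p,q,\sigma)$, with coefficients $a_k,b_k$, vanishes there. Then
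$$\sum a_kx^k=\sum b_kx^k=0,\qquad a_k+b_kx_4^k=0.$$
By the choice of the $x^k$, all coefficients are zero. The implicit function theorem gives a nearby solution for every $A$ near $A_0$.

For this solution, small $|\theta|$ and $\varepsilon/2\le\sigma\le N+1-\varepsilon/2$, the vector $p_\sigma+\theta q_\sigma$ lies in $\operatorname{int}C$. Its product with $v_k$ is increasing and vanishes at $\sigma_k$. Its maximizer in $U$ is therefore independent of $\theta$. So all the vectors $p_{\varepsilon/2}+\theta q_{\varepsilon/2}$ are normal to $M(N+1-\varepsilon)$ at one point, and this set is not smooth. ∎

If no bound on the time is required, semialgebraicity can be dropped for oscillatory systems. We can also give an explicit condition, which covers the nonresonant undamped oscillators of [5].

**Theorem 3.** *(a) For any convex compact $U$ other than a point, $T<\infty$ for almost every $A$ without real eigenvalues.*

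*(b) Let $U=[-b,b]$ and let the pair $(A,b)$ be controllable. Suppose that the eigenvalues of $A$ are $\alpha_j\pm i\omega_j$, $1\le j\le n/2$, with rationally independent $\omega_j>0$. Then $T<\infty$.*

**Proof.** In both cases we may assume that the $\omega_j$ are rationally independent. Call a linearly independent pair $(p,q)$ *bad* if for every $t$ some control $u(\sigma)\in U(p_\sigma)$ satisfies (i) of Lemma 1. By weak compactness, the existence of such a control on $[0,t]$ passes to limits of pairs. So $T=\infty$ implies that a bad pair exists. Bad pairs are preserved by forward shifts in time, by the maps (4), and by linearly independent limits.

Let $E_j$ be the invariant planes of $A^*$, and let $E(\alpha)$ be the sum of those with $\alpha_j=\alpha$. On $E(\alpha)$ we have $e^{A^*\sigma}=e^{\alpha\sigma}R_{\sigma\omega}$, where $R_\theta$ rotates $E_j$ by the angle $\theta_j$ in a suitable basis.

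Let $p^0\in E(\alpha)$ be the nonzero component of $p$ with the largest $\alpha$. By (4), assume that the $E(\alpha)$-component of $q$ is zero or independent of $p^0$. Let $q^0$ be the dominant component of $q$, defined in the same way as $p^0$. Shift the time, rescale and apply Kronecker's theorem. It follows that $(R_\theta p^0,R_\theta q^0)$ is bad for every $\theta$.

(a) The maps $A\mapsto(E_i,E_j)$, $i\ne j$, and $A\mapsto E_i$ are locally submersions. So we may assume that the $\alpha_j$ are distinct, that $h$ is differentiable almost everywhere on each $E_i$, and that no $E_i$ is orthogonal to $U-U$.

Then $p^0\in E_i$ and $q^0\in E_j$ for some $i,j$, and the control $u(\sigma)=h'(p^0_\sigma)$ is unique. Condition (i) gives $(w_\sigma,u')=0$ as a distribution for all $w\in E_j$. For $i\ne j$ this follows by varying $\theta_j$, and for $i=j$ because $p^0,q^0$ span $E_j$. Hence the orthogonal projection of $h'$ onto $E_j$ is constant almost everywhere on $E_i$.

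But $h$ is not linear on $E_i$. So $j\ne i$, and $h'$ is not almost everywhere constant on $E_i$. Thus $E_j$ is orthogonal to a nonzero subspace determined by $E_i$. By Fubini's theorem, this happens only for a null set of matrices.

(b) By controllability, $\varphi(\theta)=(R_\theta p^0,b)$ and $\psi(\theta)=(R_\theta q^0,b)$ are linearly independent combinations of the functions $\cos\theta_j$ and $\sin\theta_j$. By (i), $\psi$ vanishes at each zero of $\varphi$ where $(\omega,\varphi')\ne0$. Such zeros are dense among the regular zeros of $\varphi$. Otherwise $\varphi$ would vanish on a segment with direction $\omega$, hence on a dense line, and hence identically.

Choose an angle $\theta_j$ on which $\varphi$ depends. When the other angles lie in a suitable open set, $\varphi$ has two simple zeros in $\theta_j$. Two zeros determine an element of $\operatorname{span}\{1,\cos\theta_j,\sin\theta_j\}$ up to a factor. So $\psi=c\varphi$ on an open set, where $c$ is fixed by the terms containing $\theta_j$. This contradicts linear independence. ∎

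## Applications

We return to the setting of [1]. Let $t>T$, so that $M(t)=M_0+B_r(0)$ for some $r>0$. Our proofs give no numerical estimate of $r$. For a convex compact set $M$, consider two cases.

(I) $M$ is arbitrary, $f(p)=s(p,M(t))+s(p,-M)$ and $\rho=r$.

(II) $M$ is strongly convex with radius $R<r$, $f(p)=s(p,M(t))-s(p,M)$ and $\rho=r-R$.

Put $J=\min_{\|p\|=1}f(p)$. The inequality $J\ge0$ means $M(t)\cap M\ne\varnothing$ in case (I), and $M\subset M(t)$ in case (II).

**Corollary 1.** *Let $J<\rho$ and $S=\{p:\|p\|=1,\ f(p)\le\rho\}$. Then $f$ is convex, and for $p\in S$ every subgradient $f'(p)$ satisfies the Lezanski–Polyak–Lojasiewicz inequality*
$$\|(I-pp^*)f'(p)\|^2\ge(\rho-J)(f(p)-J).$$
*If $M(t)$ and $M$ are also strongly convex, then the gradient projection method on the unit sphere, with a sufficiently small step, converges to the minimizer at a linear rate from every point of $S$.*

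**Proof.** A strongly convex set of radius $R$ is a summand of $B_R(0)$ [11, §3.2]. So in both cases $f=s(\cdot,Z)+\rho\|\cdot\|$ for a convex compact set $Z$, and $\operatorname{dist}(0,Z)=\rho-J$. We follow the computation in [1]. Write $f'(p)=z+\rho p$ with $z\in Z(p)$. Then $(p,z)=f(p)-\rho\le0$, and
$$\|(I-pp^*)f'(p)\|^2=(\|z\|-(p,z))(\|z\|+(p,z))\ge(\rho-J)(f(p)-J).$$

Under the additional assumption, $Z$ is a summand of a ball and so is strongly convex. A projected step of size $\alpha<1/\rho$ for $f$ is a projected step of size $\alpha/(1-\alpha\rho)$ for $s(\cdot,Z)$. For a strongly convex $Z\not\ni0$, the latter method with a small step converges linearly from every unit $p$ with $s(p,Z)\le0$; see Theorem 1 of [1] and the discussion after it. ∎

The constant $\rho-J$ stays positive at the moment of contact $J=0$, even for a one-point target.

Finally, let $\Theta(x)=\inf\{t\ge0:x\in M(t)\}$ be the minimum time function. Its regularity for targets with an interior ball was studied in [12]. After the time $T$, the reachable set itself plays the role of such a target.

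**Corollary 2.** *If $0\in\operatorname{int}U$, then $\Theta$ has a locally Lipschitz gradient on the open set $\{T<\Theta<\infty\}$.*

**Proof.** For $t\le t'$ in a bounded interval there is $c>0$ with $M(t)+B_{c(t'-t)}(0)\subset M(t')$. So $\Theta$ is locally Lipschitz on its open domain, and $x\in\partial M(\Theta(x))$.

Take nearby points $x,x'$ with $T<t=\Theta(x)\le t'=\Theta(x')$, and let $p,p'$ be the unit normals at them. The point $x'$ lies within $O(t'-t)$ of some $x''\in M(t)(p')$. Uniform smoothness gives $r\|p-p'\|\le\|x-x''\|=O(\|x-x'\|)$. Moreover,
$$(p,x'-x)\le\int_t^{t'}h(p_\sigma)\,d\sigma,\qquad(p',x'-x)\ge\int_t^{t'}h(p'_\sigma)\,d\sigma.$$
Hence $h(p_t)(t'-t)=(p,x'-x)+O(\|x'-x\|^2)$. Thus $\Theta'(x)=p/h(p_t)$, which is locally Lipschitz in $x$. ∎

By Theorem 3, if $0\in\operatorname{int}U$, then for almost every $A$ without real eigenvalues $\Theta$ is locally $C^{1,1}$ at all reachable points outside a compact set. This includes polyhedral $U$, for which the optimal controls are bang-bang.
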